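# Subsampling Generative Adversarial Networks: Optimal Density Ratio Estimation with Softplus Loss When Only One Distribution Is Simple

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Wang and Welch bounded the error of a density ratio model trained with the Softplus (SP) loss by the Rademacher complexity of the model class under the real distribution. Their theorem needs a uniform law of large numbers under the fake distribution and an unspecified, sufficiently large number of fake samples. We show that no estimator inside the model class can avoid a requirement of this kind, but that an estimator based on refitting can. It satisfies their inequality for every model class and every pair of distributions once there are half as many fake samples as real ones. A localized version has a fast rate with high probability and leading constant one on the approximation error. This rate depends only on the *smaller* of the local Rademacher complexities under the two distributions. No boundedness, tail or overlap condition is imposed. Lower bounds show that the rate and the required number of fake samples are optimal up to constants.

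**Index Terms:** Density ratio estimation, Softplus loss, local Rademacher complexity, improper learning, subsampling GANs.

## I. Introduction

The output of a trained *generative adversarial network* (GAN) can be improved by keeping each fake image with probability proportional to $r=p_r/p_g$, where $p_r$ and $p_g$ are the real and fake densities. For the required *density ratio estimation* (DRE), Ding, Wang and Welch [1] introduced the *Softplus* (SP) loss.

Let $r_s$ minimize the empirical SP loss over a hypothesis space $\mathcal H$, given $n_r$ real and $n_g$ fake samples. Let $r_0$ be the best element of $\mathcal H$, and let $\mathcal E(h)=BR_f(h)-BR_f(r)$ be the Bregman error of $h$. The main theorem [1, Theorem 3] states that, with probability at least $1-\delta$,
$$
\mathcal E(r_s)\le \mathcal E(r_0)+\frac1{n_g}+\hat{\mathcal R}_{p_r,n_r}(\mathcal H)+4\sqrt{\frac{\log(2/\delta)}{n_r}}, \tag{1}
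$$
where $\hat{\mathcal R}$ is the empirical Rademacher complexity. It assumes a compact parameter space, continuity in the parameter, an integrable envelope, and that $n_g$ is large enough.

Only the complexity under $p_r$ appears in (1). The complexity under $p_g$ is hidden in the condition on $n_g$: the proof invokes a uniform law of large numbers, which gives a fixed tolerance (rather than $1/n_g$) beyond a threshold depending on $p_g$ and $\mathcal H$. The later analyses of Bregman DRE known to us [2]–[6] also control the class under both distributions. This matters because a class can be simple on real images and very rich on fake ones, or the reverse.

We show that control under one distribution is enough. The contributions are the following.

- Section III-B defines an estimator that evaluates the ratio at $x$ by adding $x$ to the training set as a fake sample and measuring how much the optimal training loss rises.
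- Section III-C proves that it satisfies (1), without the term $1/n_g$ and without the assumptions above, whenever $n_r$ is even and $n_g\ge n_r/2$ (Theorem 1).
- Section III-D proves our main result (Theorem 2). With $n=\min\{n_r,n_g\}$,
$$
\mathcal E(\hat r)\le \mathcal E(r_0)+C\Big(\min\{\kappa_{p_r,n},\kappa_{p_g,n}\}+\frac{\log(2/\delta)}n\Big),
$$
where $\kappa_{p,n}$ is a local Rademacher complexity. If $\mathcal H$ has pseudo-dimension $d$ on the support of either distribution, the complexity term is $O(d\log(n)/n)$, whatever $\mathcal H$ does elsewhere.
- Section IV shows that $r_s$ has no such guarantee (Theorem 3). It also shows that the fast rate and the threshold $n_g\asymp n_r$ cannot be improved by any estimator (Theorem 4).

## II. Related Works

### A. Bregman Divergence and the Softplus Loss

Write $P$ and $Q$ for expectation under $p_r$ and $p_g$. Densities are taken with respect to any common dominating measure, and $r=\infty$ where $p_g=0$. The two samples are independent and each is i.i.d. With $\eta(t)=\log(1+e^t)$ and $\sigma=\eta'$, the SP risk [1] is the Bregman risk with generator $f=\eta$:
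$$
BR_f(h)=Q[\sigma(h)h-\eta(h)]-P\sigma(h).
$$

Throughout, $\mathcal H$ is a class of measurable functions into $[0,\infty)$. To make suprema measurable, we assume as usual that every element is a pointwise limit of a sequence from a fixed countable subclass. From now on $r_0$ is any fixed element of $\mathcal H$. Estimators may take values in $[0,\infty]$.

For independent uniform signs $\rho_i$ and a sample $x_1,\dots,x_m$ from $p$, set
$$
\hat{\mathcal R}_{p,m}(\mathcal F)=\mathbb E_\rho\sup_{\varphi\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\rho_i\varphi(x_i)\Big|,
\qquad \mathcal R_{p,m}=\mathbb E\hat{\mathcal R}_{p,m}.
$$
By Jensen's inequality, $m\hat{\mathcal R}_{p,m}$ does not decrease when points are added. The letters $C,c$ denote positive universal constants.

### B. Error Bounds for Density Ratio Estimation

The analysis of [1] was extended to conditional GANs in [2]. Kato and Teshima [3] treat bounded ratios and use Rademacher complexities under both distributions. Nearly minimax rates for networks were obtained in [4], [5], and [5] allows a sub-exponential ratio. Liu and Guo [6] prove fast rates for trees under exponential tail conditions on $r$ and $1/r$, with factor $5/3$ on the approximation error.

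If one density is at most a constant times the other, complexity bounds transfer from one distribution to the other. We assume no such relation. The closest phenomenon we know is *lower complexity adaptation* [7], where the rate for estimating an optimal transport cost is set by the simpler of two measures. That result uses the structure of transport potentials, whereas our class is arbitrary.

### C. Improper Prediction

Our proofs use several existing ideas.

- Potentials containing random signs on future points come from Cesa-Bianchi and Shamir [8] and Rakhlin, Shamir and Sridharan [9]. In smoothed online learning these points are drawn from a measure that dominates the data [10], [11].
- Refitting with a virtual label at the test point appears in [12], and exchanging one observation at a time is the classical hybrid argument.
- Lemma 2 is a defensive forecasting argument [13].
- Midpoints and negative quadratic terms are standard ways to obtain leading constant one [14]–[16]. Our localization follows [17].

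The new step is Lemma 3. It puts the entire cost of refitting on one of the two distributions, so random signs are needed only there.

## III. Method

### A. Two Properties of the Softplus Loss

Let $w=\sigma'$ and define, for $t\in[0,\infty]$,
$$
u(t)=\int_t^\infty w(z)\,dz,\qquad g(t)=\int_0^t zw(z)\,dz,\qquad v(t)=\int_0^t\max\{1,z\}w(z)\,dz.
$$
Then $u=1-\sigma\in[0,\frac12]$, $g(t)=t\sigma(t)-\eta(t)+\log2\in[0,\log 2]$, and $V:=v(\infty)=\eta(1)-\frac12<0.82$. Put
$$
L(h)=Pu(h)+Qg(h),\qquad \Delta(h,h')^2=(P+Q)\big(v(h)-v(h')\big)^2 .
$$
Since $L=BR_f+1+\log2$, we have $\mathcal E(h)=L(h)-L(r)$. We will use
$$
v'(t)\le\tfrac14,\qquad v'(t)\le 3(1+t)^{-2}. \tag{2}
$$
The first bound follows from $w(t)=(2+2\cosh t)^{-1}\le(4+t^2)^{-1}$. The second follows from $w(t)\le e^{-t}$, since $(1+t)^2e^{-t}\le4/e$ and $t(1+t)^2e^{-t}\le e^{-1}+8e^{-2}+27e^{-3}<3$.

**Lemma 1.** *For $s\in[0,\infty)$ and $t\in[0,\infty]$,*
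$$
D(s,t):=s\big(u(t)-u(s)\big)+g(t)-g(s)\ \ge\ \tfrac16(1+s)\big(v(t)-v(s)\big)^2 .
$$

*Proof.* We have
$$
D(s,t)=\int_s^t(z-s)w(z)\,dz,\qquad \big(v(t)-v(s)\big)^2=\int_s^t2\big(v(z)-v(s)\big)\max\{1,z\}w(z)\,dz.
$$
Both integrands have the sign of $z-s$. By (2), $|v(z)-v(s)|\le 3|z-s|/\{(1+z)(1+s)\}$. Comparing the integrands gives the claim. ∎

Let $t$ be a random variable with finitely many values in $[0,\infty]$. Define the continuous functions
$$
U(s)=\mathbb E\big[u(t)-u(s)-\tfrac16(v(t)-v(s))^2\big],\qquad
G(s)=\mathbb E\big[g(t)-g(s)-\tfrac16(v(t)-v(s))^2\big],
$$
and let $\operatorname{mix}(t)=\min\{s\in[0,\infty]:U(s)\ge0\}$. For a random function we apply this operation pointwise.

**Lemma 2.** *The number $\operatorname{mix}(t)$ exists and lies between the smallest and largest values of $t$. If $h$ is drawn from finitely many functions and $h^+=\operatorname{mix}(h)$, then*
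$$
L(h^+)\le \mathbb EL(h)-\tfrac16\mathbb E\Delta(h,h^+)^2 .
$$

*Proof.* Lemma 1 gives $sU(s)+G(s)\ge0$ for finite $s$. Hence $G(0)\ge0$ and $U(\infty)\ge0$, so $s^*=\operatorname{mix}(t)$ exists. For $s<s^*$ we have $U(s)<0$ and therefore $G(s)\ge0$. By continuity, $U(s^*)\ge0$ and $G(s^*)\ge0$. Integrating these two inequalities under $P$ and $Q$ respectively gives the risk bound.

If $s<\min t$, then $U(s)<0$. If $\max t<s<\infty$, then $G(s)<0$ and so $U(s)>0$. This locates $s^*$. ∎

### B. Density Ratio Estimation by Refitting

We allow slightly more general losses, for use in Section III-D. Let $0<\theta\le1$. Bounded measurable functions $\ell_r(t,x)$ and $\ell_g(t,x)$ form a *$\theta$-pair* if, for each $x$:

- $\ell_r$ is strictly decreasing and $\ell_g$ is strictly increasing in $t\in[0,\infty]$;
- both satisfy $|\ell(t,x)-\ell(t',x)|\le\theta|v(t)-v(t')|$.

Thus $(u,g)$ is a $1$-pair. We omit the argument $x$ and write $\mathcal L(h)=P\ell_r(h)+Q\ell_g(h)$.

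For a bounded objective $J:\mathcal H\to\mathbb R$ and a point $x$, let
$$
\partial_xJ[\ell]=\inf_{h\in\mathcal H}\{J(h)+\ell(h(x))\}-\inf_{h\in\mathcal H}J(h),
$$
and set
$$
b_r(x)=\partial_xJ[\ell_r],\qquad b_g(x)=\partial_xJ[\ell_g],\qquad a(x)=-\tfrac12\big(\partial_xJ[v]+\partial_xJ[-v]\big).
$$
Each $\partial_xJ[\ell]$ lies in the range of $\ell$. We can therefore define the *refitted prediction* $s(x)$ of $J$ as the unique solution of
$$
\ell_g(s(x))=b_g(x). \tag{3}
$$
By construction, its loss on a fake point equals the increase in the optimal objective. The next lemma bounds the discrepancy on a real point.

**Lemma 3.** *For every $\theta$-pair, every bounded $J$ and every $x$,*
$$
0\le a(x)\le V/2,\qquad 0\le \ell_r(s(x))-b_r(x)\le2\theta a(x).
$$

*Proof.* We may assume $\inf J=0$. Let $K$ be the closure of $\{(h(x),J(h)):h\in\mathcal H\}$ in $[0,\infty]\times[0,\infty)$. It is compact, and
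$$
2a=\max_{(t,j),(t',j')\in K}\{v(t')-v(t)-j-j'\}.
$$
The set $K$ contains a point $(t_0,0)$, so $0\le2a\le V$.

Choose $(t_1,j_1),(t_2,j_2)\in K$ with $b_g=\ell_g(t_1)+j_1$ and $b_r=\ell_r(t_2)+j_2$. Since $\ell_g(t_1)\le b_g\le\ell_g(t_0)$, equation (3) gives $t_1\le s\le t_0$. Hence $b_r\le\ell_r(t_0)\le\ell_r(s)$.

If $t_2\le s$, then $\ell_r(s)\le\ell_r(t_2)\le b_r$ and the upper bound holds. Otherwise $t_1\le s<t_2$, and
$$
\begin{aligned}
\ell_r(s)-b_r&=[\ell_r(s)-\ell_r(t_2)]+[\ell_g(s)-\ell_g(t_1)]-j_1-j_2\\
&\le\theta\big(v(t_2)-v(t_1)\big)-j_1-j_2\ \le\ 2\theta a .
\end{aligned}
$$
The last step uses $\theta\le1$ and $j_1,j_2\ge0$. ∎

**Algorithm 1 (refitting sweep).**

*Data:* a $\theta$-pair, a bounded penalty $\Omega:\mathcal H\to\mathbb R$ fixed in advance, $2m$ real samples and $m$ fake samples.

1. Use $m$ real samples as *probes* $z_1,\dots,z_m$.
2. For $i=1,\dots,m$, draw an independent fair label $c_i\in\{r,g\}$ and take an unused sample $x_i$ from $p_{c_i}$.
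3. For $i\le m$ and $\rho\in\{\pm1\}^m$, let $s_{i,\rho}$ be the refitted prediction of
$$
J_{i,\rho}(h)=\Omega(h)+\sum_{j<i}\ell_{c_j}(h(x_j))-\sum_{j>i}\rho_jv(h(z_j)).
$$

*Result:* the random function $s=s_{i,\rho}$ with $(i,\rho)$ uniform. We write $\langle\cdot\rangle$ for the average over $(i,\rho)$.

Let $A_i$ and $B_{i,c}$ be the averages over $\rho$ of the functions $a$ and $b_c$ that belong to $J_{i,\rho}$. Put
$$
X_i=A_i(z_i),\qquad Y_i=B_{i,c_i}(x_i)-\ell_{c_i}(r_0(x_i)).
$$
Let $\bar X_i=PA_i$, and let $\bar Y_i$ be the mean of $Y_i$ over $(x_i,c_i)$ alone.

**Lemma 4.** *Let $\Gamma=\Omega(r_0)+\mathbb E_\rho\sup_h\{\sum_{j=1}^m\rho_jv(h(z_j))-\Omega(h)\}$. Then*
$$
\sum_i(X_i+Y_i)\le\Gamma,\qquad
\langle\mathcal L(s)\rangle-\mathcal L(r_0)\le\frac2m\sum_i(\theta\bar X_i+\bar Y_i). \tag{4}
$$
*Given all probes, $(\bar Y_i-Y_i)$ is a martingale difference sequence in the order $i=1,\dots,m$. Given all labelled samples, $(\bar X_i-X_i)$ is a martingale difference sequence in the order $i=m,\dots,1$.*

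*Proof.* For $0\le i\le m$ define
$$
\Phi_i=\mathbb E_\rho\inf_h\Big\{\Omega(h)+\sum_{j\le i}\ell_{c_j}(h(x_j))-\sum_{j>i}\rho_jv(h(z_j))\Big\}.
$$
Since $J_{i,\rho}$ does not involve $\rho_i$,
$$
\Phi_i=\mathbb E_\rho\inf J_{i,\rho}+B_{i,c_i}(x_i),\qquad \Phi_{i-1}=\mathbb E_\rho\inf J_{i,\rho}-A_i(z_i).
$$
Subtract, sum over $i$, and bound $\Phi_m$ by choosing $h=r_0$. This gives the first inequality in (4).

By (3) and Lemma 3,
$$
\mathbb E_\rho\mathcal L(s_{i,\rho})\le PB_{i,r}+QB_{i,g}+2\theta PA_i=\mathcal L(r_0)+2\bar Y_i+2\theta\bar X_i,
$$
which gives the second. Finally, $A_i$ and $B_{i,c}$ depend only on $(x_j,c_j)_{j<i}$ and $(z_j)_{j>i}$. This proves both martingale claims. ∎

### C. Rate of Convergence

**Theorem 1.** *Let $1\le m\le\min\{n_r/2,n_g\}$. Run Algorithm 1 with the pair $(u,g)$ and $\Omega=0$, and put $\tilde r=\operatorname{mix}(s)$. For all $\mathcal H$, $p_r$, $p_g$, $r_0\in\mathcal H$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
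$$
\mathcal E(\tilde r)\le\mathcal E(r_0)+\frac12\hat{\mathcal R}_{p_r,m}(\mathcal H)+1.8\sqrt{\frac{2\log(2/\delta)}m},
$$
*where the complexity is computed on the probes. In particular, if $n_r$ is even and $n_g\ge n_r/2$, then $m=n_r/2$ gives*
$$
\mathcal E(\tilde r)\le\mathcal E(r_0)+\hat{\mathcal R}_{p_r,n_r}(\mathcal H)+3.6\sqrt{\frac{\log(2/\delta)}{n_r}}.
$$

*Proof.* We have $X_i\in[0,V/2]$ and $|Y_i|\le\log2$. Apply the Azuma–Hoeffding inequality to each martingale of Lemma 4 at level $\delta/2$. With probability at least $1-\delta$,
$$
\sum_i(\bar X_i+\bar Y_i)\le\Gamma+\Big(\frac V2+2\log2\Big)\sqrt{\frac{m\log(2/\delta)}2},
$$
and $V/2+2\log 2<1.8$. Since $v$ is $\frac14$-Lipschitz, the contraction inequality gives $\Gamma\le\frac m4\hat{\mathcal R}_{p_r,m}(\mathcal H)$. Lemma 2 gives $L(\tilde r)\le\langle L(s)\rangle$, so (4) proves the first bound. The second follows from $m\hat{\mathcal R}_{p_r,m}\le n_r\hat{\mathcal R}_{p_r,n_r}$. ∎

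### D. Fast Rate Under the Simpler Distribution

For a distribution $p$, let $\|\cdot\|$ be the $L^2(p)$ norm and define
$$
\mathcal F=\{\tau(v\circ h-v\circ r_0):h\in\mathcal H,\ 0\le\tau\le1\},\qquad
\mathcal F_\epsilon=\{\varphi\in\mathcal F:\|\varphi\|\le\epsilon\}.
$$
The local complexity of $\mathcal H$ at $r_0$ is
$$
\kappa_{p,n}=\inf\{\epsilon^2:\epsilon>0,\ \mathcal R_{p,n}(\mathcal F_\epsilon)\le\epsilon^2\}.
$$
Because $\mathcal F$ is star-shaped, $\mathcal R_{p,n}(\mathcal F_\epsilon)/\epsilon$ is nonincreasing. Together with $m\mathcal R_{p,m}\le n\mathcal R_{p,n}$, this gives
$$
\mathcal R_{p,n}(\mathcal F_\epsilon)\le\epsilon\sqrt{\kappa_{p,n}}\quad(\epsilon^2>\kappa_{p,n}),\qquad
\kappa_{p,m}\le(n/m)^2\kappa_{p,n}\quad(m\le n). \tag{5}
$$

We first need a version of the sweep bound that takes variances into account.

**Lemma 5.** *Run Algorithm 1 with a $\frac12$-pair. For $0<\lambda\le\frac12$ and $\zeta>0$, with probability at least $1-2e^{-\zeta}$,*
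$$
\langle\mathcal L(s)\rangle-\mathcal L(r_0)\le\frac\lambda2\langle\Delta(s,r_0)^2\rangle+\frac2m\big(\Gamma+(1+\lambda^{-1})\zeta\big).
$$

*Proof.* Here $0\le X_i\le\frac12$ and $|Y_i|\le\frac12$. Hence $e^{-X_i}\le1-\frac34X_i$ and $e^{-\lambda Y_i}\le1-\lambda Y_i+\lambda^2Y_i^2$. Let $\mathbb E_i$ denote the mean over $(x_i,c_i)$. Markov's inequality for the two resulting exponential supermartingales shows that, with probability at least $1-2e^{-\zeta}$,
$$
\tfrac34\sum_i\bar X_i\le\sum_iX_i+\zeta,\qquad
\sum_i\bar Y_i\le\sum_iY_i+\lambda\sum_i\mathbb E_iY_i^2+\zeta/\lambda .
$$
By Lemma 3 and (3),
$$
|b_r-\ell_r(r_0)|\le a+\tfrac12|v(s)-v(r_0)|,\qquad |b_g-\ell_g(r_0)|\le\tfrac12|v(s)-v(r_0)|.
$$
Jensen's inequality and $a^2\le a/2$ now yield
$$
\mathbb E_iY_i^2\le\tfrac12\bar X_i+\tfrac14\mathbb E_\rho\Delta(s_{i,\rho},r_0)^2.
$$
Since $\frac12+\frac\lambda2\le\frac34$, we obtain
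$$
\sum_i\big(\tfrac12\bar X_i+\bar Y_i\big)\le\sum_i(X_i+Y_i)+\frac{\lambda m}4\langle\Delta(s,r_0)^2\rangle+(1+\lambda^{-1})\zeta .
$$
The claim follows from (4). ∎

We also use Talagrand's inequality, in the form of [17, Theorem 2.1] applied to $\mathcal G\cup-\mathcal G$. If the functions in $\mathcal G$ take values in $[-1,1]$ and have second moment at most $R^2$, then with probability at least $1-e^{-\zeta}$,
$$
\sup_{\varphi\in\mathcal G}\Big|\frac1m\sum_{j=1}^m\varphi(z_j)-\mathbb E\varphi\Big|\le4\mathcal R_{p,m}(\mathcal G)+R\sqrt{\frac{2\zeta}m}+\frac{3\zeta}m . \tag{6}
$$

**Algorithm 2 (one localization step).**

*Data:* a current estimate $\bar h$, $3m$ fresh real samples and $m$ fresh fake samples. Fix $\gamma=1/18$ and $\beta=10^{-3}$, and write $\bar v=v\circ\bar h$.

1. Using $m$ real samples $z_1',\dots,z_m'$, set $\Omega(h)=\beta\sum_j\big(v(h(z_j'))-\bar v(z_j')\big)^2$.
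2. On the other samples, run Algorithm 1 with this penalty and
$$
\ell_r(t,x)=\tfrac13\big[u(t)-\gamma(v(t)-\bar v(x))^2\big],\qquad
\ell_g(t,x)=\tfrac13\big[g(t)-\gamma(v(t)-\bar v(x))^2\big].
$$
3. Let $h$ equal $\bar h$ or $s$, each with probability $\frac12$.

*Result:* $h^+=\operatorname{mix}(h)$.

These losses form a $\frac12$-pair. Their derivatives are at most $\frac13(1+2\gamma V)v'\le\frac12v'$ in absolute value. By (2), $-3/(1+t)\le v(t)-\bar v\le3t/(1+t)$. Therefore
$$
3\,\partial_t\ell_r\le-(1-6\gamma)w(t),\qquad 3\,\partial_t\ell_g\ge(1-6\gamma)\,tw(t),
$$
which gives strict monotonicity.

**Lemma 6.** *For fixed $\bar h$ and $\zeta\ge1$, with probability at least $1-5e^{-\zeta}$,*
$$
L(h^+)-L(r_0)\le\tfrac12\big(L(\bar h)-L(r_0)\big)+C\big(\kappa_{p_r,m}+\zeta/m\big).
$$

*Proof.* Put $\epsilon^2=\kappa_{p_r,m}+\zeta/m$, $T=\Delta(r_0,\bar h)^2$ and $S=\langle\Delta(s,\bar h)^2\rangle$. Norms are taken in $L^2(p_r)$. We bound $\Gamma$ on three events, each of probability at least $1-e^{-\zeta}$.

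*First event.* The sum $\Omega(r_0)/\beta$ has $m$ independent terms in $[0,1]$, each with mean at most $T$. Since $e^y\le1+2y$ on $[0,1]$, Chernoff's method gives
$$
\Omega(r_0)\le\beta(2mT+\zeta). \tag{7}
$$

*Second event.* Apply (6) to $\{\varphi^2:\varphi\in\mathcal F_{36\epsilon}\}$ with $R=36\epsilon$. By contraction and (5), the Rademacher complexity of this class is at most $4\cdot36\epsilon^2$. The right side of (6) is thus at most $630\epsilon^2<\frac12(36\epsilon)^2$. Rescaling the functions of larger norm, we get
$$
\frac1m\sum_j\varphi(z_j')^2\ge\tfrac12\|\varphi\|^2-648\epsilon^2\qquad\text{for all }\varphi\in\mathcal F. \tag{8}
$$

*Third event.* Let $W=\sup_{\varphi\in\mathcal F_\epsilon}|\frac1m\sum_j\rho_j\varphi(z_j)|$. Applying (6) to the pairs $(\rho_j,z_j)$ gives $\mathbb P(W>9y\epsilon^2)\le e^{-y\zeta}$ for all $y\ge1$. So $W/(9\epsilon^2)$ is stochastically dominated by $1+Z/\zeta$, where $Z$ is standard exponential. Since $(\mathbb EZ^{q})^{1/q}\le q$ for $q\ge1$, we have $\mathbb EW^{2\zeta}\le(27\epsilon^2)^{2\zeta}$. By the inequalities of Jensen and Markov, with probability at least $1-e^{-\zeta}$ over the probes,
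$$
\mathbb E_\rho W^2\le e\,(27\epsilon^2)^2. \tag{9}
$$

For $\varphi=v\circ h-v\circ r_0$ we have
$$
\Omega(h)\ge\frac\beta2\sum_j\varphi(z_j')^2-\Omega(r_0),\qquad
\frac1m\sum_j\rho_j\varphi(z_j)\le W\Big(1+\frac{\|\varphi\|}\epsilon\Big).
$$
The term $\sum_j\rho_jv(r_0(z_j))$ has mean zero over $\rho$, so it may be subtracted inside $\Gamma$. With (7)–(9), this gives
$$
\begin{aligned}
\frac\Gamma m&\le\frac{2\Omega(r_0)}m+324\beta\epsilon^2+\mathbb E_\rho\sup_{y\ge0}\Big\{W+\frac{Wy}\epsilon-\frac{\beta y^2}4\Big\}\\
&=\frac{2\Omega(r_0)}m+324\beta\epsilon^2+\mathbb E_\rho W+\frac{\mathbb E_\rho W^2}{\beta\epsilon^2}
\ \le\ 4\beta T+C\epsilon^2 .
\end{aligned}
$$

Now apply Lemma 5 with $\lambda=1/108$, conditionally on the $z_j'$. Here $3\mathcal L(h)=L(h)-\gamma\Delta(h,\bar h)^2$ and $\langle\Delta(s,r_0)^2\rangle\le2(S+T)$. Therefore
$$
\langle L(s)\rangle-L(r_0)\le\frac{S-T}{18}+\frac{S+T}{36}+24\beta T+C\epsilon^2\le\frac S{12}+C\epsilon^2,
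$$
because $24\beta<1/36$.

Finally, Lemma 2 and $\Delta(\bar h,h^+)^2+\Delta(s,h^+)^2\ge\frac12\Delta(s,\bar h)^2$ give
$$
L(h^+)\le\tfrac12L(\bar h)+\tfrac12\langle L(s)\rangle-\frac S{24}.
$$
The terms in $S$ cancel, and the claim follows. ∎

**Theorem 2 (main theorem).** *Let $n=\min\{n_r,n_g\}$. For every $\mathcal H$ there is a randomized estimator $\hat r$, depending only on $\mathcal H$ and the samples, with the following property. For all $p_r$, $p_g$, $r_0\in\mathcal H$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
BR_f(\hat r)-BR_f(r)\le BR_f(r_0)-BR_f(r)+C\Big(\min\{\kappa_{p_r,n},\kappa_{p_g,n}\}+\frac{\log(2/\delta)}n\Big). \tag{10}
$$

*Proof.* Since $0\le L\le2$, we may assume $n\ge30$. Let $N=\lfloor n/2\rfloor$.

*Step 1: real probes.* Put $m_k=\lfloor(N/15)(4/5)^k\rfloor$, and let $k_*$ be the largest $k$ with $m_k\ge1$. Start from any fixed element of $\mathcal H$. Apply Algorithm 2 with $m=m_{k_*},\dots,m_0$ in turn, each time on fresh samples, and call the result $\hat r_1$. This uses at most $3\sum_km_k\le N$ samples of each kind.

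Apply Lemma 6 to step $k$, conditionally on the earlier steps, with $\zeta_k=k+\log(10/\delta)$. The failure probabilities sum to less than $\delta$. Since $N/m_k\le30(5/4)^k$, (5) gives
$$
L(\hat r_1)-L(r_0)\le2\cdot2^{-k_*-1}+C\sum_{k\ge0}2^{-k}\Big(\frac{25}{16}\Big)^k\Big(\kappa_{p_r,N}+\frac{\zeta_k}N\Big).
$$
The series converges because $25/32<1$, and $2^{-k_*-1}\le(4/5)^{k_*+1}<15/N$. Thus
$$
L(\hat r_1)-L(r_0)\le C\Big(\kappa_{p_r,N}+\frac{\log(2/\delta)}N\Big). \tag{11}
$$

*Step 2: fake probes.* Draw the $z_j$ and $z_j'$ from $p_g$, and replace (3) by $\ell_r(s(x))=b_r(x)$. Reversing the order of $[0,\infty]$ and replacing $v$ by $V-v$ leaves $a$ unchanged. So the proof of Lemma 3 gives $0\le\ell_g(s)-b_g\le2\theta a$. Since $\Delta$ is symmetric in $P$ and $Q$, Lemmas 4–6 hold with the two distributions exchanged. On the same samples as in Step 1, we obtain $\hat r_2$ satisfying (11) with $\kappa_{p_g,N}$.

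*Step 3: choosing the side.* On $N$ unused samples of each kind, repeat Step 1 with the class $\{\hat r_1,\hat r_2\}$, and call the result $\hat r$. Conditionally on the first samples, this class is fixed. For either comparator the corresponding $\mathcal F$ is a segment, so $\mathcal R_{p_r,N}(\mathcal F_\epsilon)\le\epsilon/\sqrt N$ and the local complexity is at most $1/N$. By (11),
$$
L(\hat r)\le\min\{L(\hat r_1),L(\hat r_2)\}+C\log(2/\delta)/N.
$$
Use level $\delta/3$ in each step, and note that $\kappa_{p,N}\le9\kappa_{p,n}$ by (5). ∎

**Remark 1.** By contraction, $\kappa_{p,n}\le\mathcal R_{p,n}(\mathcal F)\le\mathcal R_{p,n}(\mathcal H)$. So for $n_g\ge n_r$, the complexity term in (10) is at most a constant times the mean of that in (1), and the order of the confidence term is squared. The complexity term is usually much smaller. Standard estimates [17], [18] give the following bounds, in which $\mathcal H$ is restricted to a set of $p$-probability one. The estimator need not know this set.

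| Restricted class | Upper bound on $\kappa_{p,n}$, up to constants |
|---|---|
| at most $M$ functions | $\log(2M)/n$ |
| pseudo-dimension $1\le d\le n$ | $d\log(en/d)/n$ |
| sup-norm entropy $O(\epsilon^{-q})$, $0<q<2$ | $n^{-2/(2+q)}$ |

**Remark 2.** The proof of Theorem 2 uses only that $w$ is continuous and positive, the second bound in (2), and $V\le1$. Suppose another generator $f$ has a continuous positive second derivative on a compact interval $I\subset[0,\infty)$ containing the values of $\mathcal H$. After scaling, $f''$ extends to such a $w$. All our estimates stay in $I$, by Lemma 2 and the relation $t_1\le s\le t_0$ in Lemma 3 (or its mirror image). Hence the bound on $BR_f(\hat r)-BR_f(r_0)$ also holds for this $f$, with the corresponding $v$ and a constant depending on $f$ and $I$. This covers the least-squares loss, and the Kullback–Leibler and logistic losses when $0\notin I$.

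### E. Application in Subsampling GANs

Fix $B\ge1$ and accept a fake sample $x$ with probability $\min\{\hat r(x),B\}/B$.

**Corollary 1.** *If the acceptance rate is positive, the density $\hat p$ of the accepted samples satisfies*
$$
\mathrm{TV}(\hat p,p_r)\le\sqrt{\frac{2\,\mathcal E(\hat r)}{w(B)}}+\int(p_r-Bp_g)_+ .
$$

*Proof.* Let $q=(\hat r\wedge B)p_g$, so that $\hat p=q/\int q$. Then $\|\hat p-q\|_1=|1-\int q|\le\|p_r-q\|_1$. Hence
$$
\mathrm{TV}(\hat p,p_r)\le\|p_r-q\|_1\le Q|r\wedge B-\hat r\wedge B|+\int(p_r-Bp_g)_+ .
$$
Since $w$ is decreasing, the integral form of $D$ gives $D(s,t)\ge\frac12w(B)(s\wedge B-t\wedge B)^2$. Also $\mathcal E(\hat r)\ge QD(r,\hat r)$. The Cauchy–Schwarz inequality finishes the proof. ∎

For example, suppose $r\le B$, $r\in\mathcal H$, and $\mathcal H$ has pseudo-dimension $d$ on the support of $p_r$. For fixed $B$ and $\delta$, Theorem 2 gives total variation error $O(\sqrt{d\log(n)/n})$. Inserting (1) instead gives a bound of order $n_r^{-1/4}$ at best.

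## IV. Lower Bounds

### A. Estimators Inside the Model Class

**Theorem 3.** *For all $n_r,n_g$ there are a finite class $\mathcal H$ with values in $[0,2]$ and a distribution $p_r$ such that $\kappa_{p_r,n}=0$, $\hat{\mathcal R}_{p_r,n_r}(\mathcal H)\le2/\sqrt{n_r}$, and the following holds. For every estimator $\check r$ with values in the convex hull of $\mathcal H$, there is a $p_g$ with $\min_{h\in\mathcal H}\mathcal E(h)=0$ and*
$$
\mathbb P\big(\mathcal E(\check r)\ge0.003\big)\ge\tfrac12 .
$$

*Proof.* Let $N=2n_g$. The sample space consists of a point $o$ and the pairs $(j,e)\in\{1,\dots,N\}\times\{\pm1\}$. Let $p_r$ be the point mass at $o$. For $\omega\in\{\pm1\}^N$, let $p_g$ put mass $\frac12$ on $o$ and mass $\frac1{2N}$ on each $(j,\omega_j)$. Define
$$
h_\omega(o)=2,\qquad h_\omega(j,e)=\mathbf 1\{e\ne\omega_j\},\qquad \mathcal H=\{h_\omega:\omega\in\{\pm1\}^N\}.
$$
All members agree at $o$, which gives the two complexity bounds. Also $h_\omega=r$ almost everywhere under both distributions.

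Draw $\omega$ uniformly. At least $N/2$ indices $j$ are absent from the sample, and given the data their signs remain independent and uniform. Since $\check r(j,1)+\check r(j,-1)=1$, each absent index satisfies $\check r(j,\omega_j)\ge\frac12$ with conditional probability at least $\frac12$, independently of the others.

So with probability at least $\frac12$ this happens for at least $N/4$ indices. On that event $\mathcal E(\check r)\ge g(\frac12)/8>0.003$. The same probability bound then holds for some fixed $\omega$. ∎

The theorem applies to $r_s$ and to its penalized version in [1]. The class is finite and bounded, so it meets the compactness, continuity and envelope conditions of [1].

### B. Arbitrary Estimators

**Theorem 4.** *Let $n=\min\{n_r,n_g\}$, $1\le d\le n$ and $0<\delta\le\frac18$. Let $\mathcal H$ consist of all functions from a set of $2d$ points into $[\frac12,2]$. Then $\kappa_{p,n}\le2d/n$ for every $p$. For every estimator $\check r$ there are $p_r,p_g$ with $r\in\mathcal H$ such that*
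$$
\mathbb P\Big(\mathcal E(\check r)\ge c\min\Big\{1,\frac{d+\log(1/\delta)}n\Big\}\Big)>\delta .
$$

*Proof.* The space $L^2(p)$ has dimension at most $2d$. Expanding in an orthonormal basis gives $\mathcal R_{p,n}(\mathcal F_\epsilon)\le\epsilon\sqrt{2d/n}$, which bounds $\kappa_{p,n}$.

Label the points $(j,e)$ with $j\le d$ and $e=\pm1$. For $\omega\in\{\pm1\}^d$ and $0<\tau\le\frac12$, let $\nu_\omega(j,e)=(1+\tau e\omega_j)/(2d)$. Draw the smaller sample from $\nu_\omega$ and the other from the uniform distribution. The two possible values of $r(j,1)$ lie in $[\frac12,2]$ and differ by at least $2\tau$. On this interval $v'\ge w(2)>0.1$.

Decode $\hat\omega_j$ by choosing the value of $v(r(j,1))$ nearer to $v(\check r(j,1))$. Let $H$ be the fraction of wrongly decoded signs. By Lemma 1,
$$
\mathcal E(\check r)\ge\tfrac16\Delta(\check r,r)^2\ge\tau^2H/1200 .
$$
Changing $k$ signs changes the law of the data by a Kullback–Leibler divergence of
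$$
\frac{nk}d\,\tau\log\frac{1+\tau}{1-\tau}\le\frac{3nk\tau^2}d.
$$

First take $\tau^2=d/(6n)$. By Pinsker's inequality, neighbouring sign vectors give laws at total variation distance at most $\frac12$. Assouad's lemma [19] gives an $\omega$ with $\mathbb EH\ge\frac14$. Hence $\mathbb P(H\ge\frac18)\ge\frac17>\delta$.

Next take $\tau^2=\min\{\frac14,\log(1/\delta)/(12n)\}$ and $\omega=\pm(1,\dots,1)$. By the Bretagnolle–Huber inequality [19], every test between these two errs under one of them with probability at least $\frac14e^{-3n\tau^2}\ge\frac14\delta^{1/4}>\delta$. Applied to the majority of the $\hat\omega_j$, this gives $\mathbb P(H\ge\frac12)>\delta$.

Using the larger of the two values of $\tau$ proves the theorem. ∎

**Remark 3.** Theorem 4 shows that both terms of (10), and the sample size $\min\{n_r,n_g\}$, are optimal in the worst case.

It also determines how large $n_g$ must be in (1). Take $d=n_g\le n_r$ and $\delta=\frac18$. Every estimator then has error at least $c$ with probability greater than $\delta$ for some pair of distributions, while $\hat{\mathcal R}_{p_r,n_r}(\mathcal H)\le2\sqrt{2n_g/n_r}$. So for a large enough constant $C$, no estimator satisfies (1) for all distributions when $C\le n_g\le n_r/C$. By Theorem 1, $n_g\ge n_r/2$ suffices for even $n_r$.

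## V. Conclusion

Density ratio estimation under the SP loss requires the model class to be simple under only one of the two distributions. Refitting attains the bound of [1] without its regularity conditions, using a number of fake samples of the optimal order. Localization then gives a fast rate that is optimal in the worst case, has leading constant one, and adapts to the simpler distribution.

These results are statistical. The estimators must leave the model class, and ours solve new minimization problems for each evaluated image and average over signs. We have not tested them experimentally, and an efficient implementation for deep networks remains open.
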